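\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Concentration for vector-valued martingales]{A short proof of two concentration inequalities for vector-valued martingales with bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ju\v{s}kevi\v{c}ius and \v{S}ileikis proved a Gaussian tail bound with constant $2\e^3/9$, and a large-deviation bound, for the norm of a Euclidean martingale that starts at zero and has differences bounded by constants. We give a short, self-contained proof of both. Once the norm is multiplied by a random sign, the passage from vectors to scalars and the passage to Gaussian variables follow from the same convex function of one variable. With the bounds on the differences multiplied by $D$, the proof also works in separable $(2,D)$-smooth Banach spaces.
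\end{abstract}

\maketitle

\section{Introduction}

Consider a martingale $(M_k)_{k=0}^n$ in a real separable Hilbert space, for instance $\R^d$. We assume throughout that $M_0=0$ and that there are constants $a_k$ such that $X_k:=M_k-M_{k-1}$ has norm at most $a_k$ almost surely. Put $\sigma^2=a_1^2+\dots+a_n^2$. For $\sigma>0$ and $x\ge0$, the vector Azuma--Hoeffding inequality of Pinelis \cite[Theorem~3.5]{Pin94b} gives
\begin{equation}\label{eq:Pinelis}
  \Pr(\norm{M_n}\ge x)\le 2\exp\Bigl(-\frac{x^2}{2\sigma^2}\Bigr).
\end{equation}
Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS26} recently found two refinements of this bound. This note gives a simpler proof of them, with the same constants.

The first refinement gains a factor of order $\sigma/x$ when $x/\sigma$ is large.

\begin{theorem}[{\cite[Theorem~1]{JS26}}]\label{thm:gauss}
If $Z\sim N(0,\sigma^2)$ and $x\ge0$, then
\[
  \Pr(\norm{M_n}\ge x)\le\frac{2\e^3}{9}\,\Pr(|Z|\ge x).
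\]
\end{theorem}

The second replaces the quadratic exponent in \eqref{eq:Pinelis} by the rate function of the simple random walk,
\[
  h(u)=\tfrac12\bigl[(1+u)\ln(1+u)+(1-u)\ln(1-u)\bigr],\qquad 0\le u\le1,
\]
where $0\ln0=0$.

\begin{theorem}[{\cite[Theorem~2]{JS26}}]\label{thm:ld}
If $a:=\sigma/\sqrt n>0$ and $0\le x\le na$, then
\[
  \Pr(\norm{M_n}\ge x)\le2\exp\Bigl(-n\,h\Bigl(\frac{x}{na}\Bigr)\Bigr).
\]
\end{theorem}

Our proofs use only calculus and the inequalities of Cauchy--Schwarz, Jensen and Markov. Section~2 compares them with earlier work. Section~3 proves the comparison inequality behind both theorems. Section~4 deduces the theorems and closes with the extension to smooth Banach spaces.

\section{The obstacle in higher dimensions}

Let $S_n=a_1\xi_1+\dots+a_n\xi_n$, where the $\xi_k$ are independent Rademacher variables (uniform random signs). A real martingale satisfies $\E f(M_n)\le\E f(S_n)$ for every convex $f$. The reason, familiar from Hoeffding's work \cite{Hoe63}, is that a convex function lies below its chords. The analogous statement for the norm fails in the plane: two orthogonal unit steps give $\norm{M_2}=\sqrt2$, while $\E|\xi_1+\xi_2|=1$. Dimension-free exponential bounds were obtained in spite of this by Kallenberg and Sztencel \cite{KS91}, Pinelis \cite{Pin94b} and Hayes \cite{Hay05}.

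The central result of \cite{JS26}, Theorem~3 there, states that
\begin{equation}\label{eq:JS}
  \E f(\norm{M_n})\le\E f(S_n)
\end{equation}
for even $f\in C^2(\R)$ such that $f$ and $f''$ are convex. It is proved in $\R^2$ by induction over this class of functions. Each step uses an affine majorant of $w\mapsto f(\norm{v+w})$ on a disk, which is verified by passing to the boundary circle and differentiating along it. Four outside results then lead to Theorems~\ref{thm:gauss} and~\ref{thm:ld}: the reduction to the plane from \cite{KS91} (which the authors note is not essential), the comparison of $S_n$ with $Z$ from \cite{Pin94a}, a Gaussian moment estimate from \cite{BKZ06}, and an extremal property of equal weights from \cite{Eat70}.

We make two changes. The first is to draw the chord in the variable $\norm{M_k}^2$. Given $M_{k-1}$, this variable is bounded above by an affine function of $X_k$, so the one-dimensional argument applies as it stands. This removes the planar geometry and the reduction of dimension. The second is to multiply the norm by a random sign. We can then exchange the differences for real variables one at a time, as in Lindeberg's method, keeping the test function fixed. Moreover, the convexity needed for the chord becomes exactly the convexity needed to exchange a sign for a Gaussian variable, so one lemma does both jobs. None of the four outside results is invoked.

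The scalar ingredients are known, and we include their short proofs. The convexity in Lemma~\ref{lem:convex} and its consequence \eqref{eq:jensen} go back to Eaton \cite{Eat70,Eat74}; the derivation by Jensen's inequality appears in \cite{Pin94a} (proof of Theorem~4.1 in the arXiv version). For even $f$ and $y=0$, that convexity is equivalent to \cite[Lemma~4]{JS26}, and our inequality \eqref{eq:step} corresponds to \cite[Lemma~6]{JS26}. The idea of extracting the constant $2\e^3/9$ from the log-concavity of the Gaussian tail is due to Pinelis \cite{Pin98}; see also \cite[Theorem~1.2]{Pin06}.

\section{Inequalities for convex functions of the squared norm}

Let $\eps$ and $\xi$ be Rademacher variables, and let $\eta_1,\dots,\eta_n$ be any symmetric real random variables with $\E\eta_k^2=a_k^2$. We take all of these to be independent of each other and of the martingale.

\begin{theorem}\label{thm:comparison}
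If $f\in C^2(\R)$ and $f''$ is nonnegative and convex, then
\[
  \E f(\eps\norm{M_n})\le\E f(\eta_1+\dots+\eta_n).
\]
\end{theorem}

Inequality \eqref{eq:JS} is the case where $f$ is even and $\eta_k=a_k\xi_k$. Since a convex function has an affine minorant, the expectations below exist in $(-\infty,\infty]$ and may be computed by iterated integration. The proof needs one lemma.

\begin{lemma}\label{lem:convex}
For $f$ as in Theorem~\ref{thm:comparison} and $y\in\R$, the function
\[
  F(s)=\tfrac12\bigl[f(y+\sqrt s)+f(y-\sqrt s)\bigr]
\]
is nondecreasing and convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
The function $F$ is continuous, and for $t>0$
\[
  F'(t^2)=\frac{f'(y+t)-f'(y-t)}{4t}=\frac14\int_{-1}^1f''(y+\theta t)\,d\theta.
\]
The integral is a nonnegative, even, convex function of $t$. Hence $F'$ is nonnegative and nondecreasing on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
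Fix $y\in\R$ and take $F$ from the lemma. Then
\begin{equation}\label{eq:sym}
  \E f(y+U)=\E F(U^2)\qquad\text{for every symmetric integrable }U.
\end{equation}
Fix $1\le k\le n$ and write $R=\norm{M_{k-1}}$ and $W=\langle M_{k-1},X_k\rangle$. We have
\begin{equation}\label{eq:square}
  \norm{M_k}^2\le V:=R^2+a_k^2+2W,\qquad |W|\le a_kR,\qquad\E[W\mid M_{k-1}]=0.
\end{equation}
Thus, given $M_{k-1}$, the variable $V$ lies in the interval $[(R-a_k)^2,(R+a_k)^2]$, and its mean is the midpoint. As $F$ is nondecreasing and lies below its chord over this interval,
\begin{align*}
  \E F(\norm{M_k}^2)\le\E F(V)
  &\le\tfrac12\,\E\bigl[F((R-a_k)^2)+F((R+a_k)^2)\bigr]\\
  &=\E F\bigl((\eps R+a_k\xi)^2\bigr).
\end{align*}
By \eqref{eq:sym}, this says that
\begin{equation}\label{eq:step}
  \E f(y+\eps\norm{M_k})\le\E f(y+\eps\norm{M_{k-1}}+a_k\xi).
\end{equation}
Jensen's inequality for the same function $F$ gives
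\begin{equation}\label{eq:jensen}
  \E f(y+a_k\xi)=F(\E\eta_k^2)\le\E F(\eta_k^2)=\E f(y+\eta_k).
\end{equation}
Let $T_k=\eta_{k+1}+\dots+\eta_n$, with $T_n=0$. By independence, we may use \eqref{eq:step} with $y=T_k$ and then \eqref{eq:jensen} with $y=T_k+\eps\norm{M_{k-1}}$. The result is
\[
  \E f(T_k+\eps\norm{M_k})\le\E f(T_{k-1}+\eps\norm{M_{k-1}}).
\]
Chaining these inequalities for $k=n,\dots,1$ gives $\E f(\eps\norm{M_n})\le\E f(T_0)$.
\end{proof}

\section{Proofs}

Both tail bounds are trivial for $x=0$, so let $x>0$. Suppose that $f$ is as in Theorem~\ref{thm:comparison}, with $f\ge0$ on $\R$ and $f\ge1$ on $[x,\infty)$. Markov's inequality and Theorem~\ref{thm:comparison} give
\begin{equation}\label{eq:markov}
  \Pr(\norm{M_n}\ge x)=2\,\Pr(\eps\norm{M_n}\ge x)\le2\,\E f(\eta_1+\dots+\eta_n).
\end{equation}
It remains to choose $f$ and the $\eta_k$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
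If $\sigma=0$, then $M_n=0$. Otherwise rescale so that $\sigma=1$. Let $\varphi$ be the density of $Z$ and let $Q(t)=\Pr(Z\ge t)$. The ratio $Q(t)/\varphi(t)=\int_0^\infty\e^{-ts-s^2/2}\,ds$ decreases in $t$, hence so does $(\ln Q)'=-\varphi/Q$. Therefore $\ln Q$ lies below its tangent at $x$:
\[
  Q(t)\le Q(x)\,\e^{-\lambda(t-x)}\quad\text{for all }t\in\R,\qquad\text{where }\lambda=\varphi(x)/Q(x)>0.
\]
Take $\eta_k\sim N(0,a_k^2)$ and $f(t)=\bigl(1+\lambda(t-x)/3\bigr)_+^3$. This $f$ is admissible in \eqref{eq:markov}, since $f''$ is the positive part of an affine function. Moreover,
\[
  \E f(Z)=\int_0^\infty3u^2\,Q\Bigl(x+\frac{3(u-1)}{\lambda}\Bigr)du
  \le Q(x)\int_0^\infty3u^2\e^{3-3u}\,du=\frac{2\e^3}{9}\,Q(x).
\]
As $2Q(x)=\Pr(|Z|\ge x)$, the theorem follows from \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
This is the usual Chernoff computation. The function $s\mapsto\ln\cosh\sqrt s$ is concave, because its derivative $\tanh(\sqrt s)/(2\sqrt s)$ decreases by the concavity of $\tanh$ on $[0,\infty)$. Put $u=x/(na)$. Using \eqref{eq:markov} with $\eta_k=a_k\xi_k$ and $f(t)=\e^{\lambda(t-x)}$, $\lambda>0$, and then Jensen's inequality, we get
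\[
  \Pr(\norm{M_n}\ge x)\le2\e^{-\lambda x}\prod_{k=1}^n\cosh(\lambda a_k)
  \le2\bigl(\e^{-\lambda au}\cosh(\lambda a)\bigr)^n.
\]
If $u<1$, choose $\lambda a=\frac12\ln\frac{1+u}{1-u}$. Then $\cosh(\lambda a)=(1-u^2)^{-1/2}$, and so $\e^{-\lambda au}\cosh(\lambda a)=\e^{-h(u)}$. If $u=1$, the same expression tends to $\frac12=\e^{-h(1)}$ as $\lambda\to\infty$.
\end{proof}

This completes the proofs of the results of \cite{JS26}. We add an extension, which is possible because the inner product entered only through \eqref{eq:square}. As in \cite{Pin94b}, a Banach space is called \emph{$(2,D)$-smooth}, where $D\ge1$, if
\[
  \norm{v+w}^2+\norm{v-w}^2\le2\norm v^2+2D^2\norm w^2\qquad\text{for all }v,w.
\]

\begin{proposition}\label{prop:smooth}
Let $(M_k)_{k=0}^n$ be a martingale in a real separable $(2,D)$-smooth Banach space, with $M_0=0$ and $D\norm{X_k}\le a_k$ almost surely for constants $a_k$. Then the conclusions of Theorems~\ref{thm:gauss}--\ref{thm:comparison} hold. In Theorems~\ref{thm:gauss} and~\ref{thm:ld} one may also replace $\norm{M_n}$ by $\max_{k\le n}\norm{M_k}$.
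\end{proposition}

\begin{proof}
Let $L(v,w)=\lim_{t\downarrow0}(\norm v-\norm{v-tw})/t$ be the left derivative at $0$ of the convex function $t\mapsto\norm{v+tw}$. The continuous function $g(t)=\norm{v+tw}^2-D^2t^2\norm w^2$ is midpoint concave by smoothness, hence concave. So $g(1)\le g(0)+g'_-(0)$, which is the standard estimate
\[
  \norm{v+w}^2\le\norm v^2+D^2\norm w^2+2\norm v\,L(v,w).
\]
Take $v=M_{k-1}$ and $w=X_k$. The quotients defining $L$ are at most $a_k$ in absolute value. By Jensen's inequality their conditional means given $M_{k-1}$ are nonpositive, and by dominated convergence so is that of $L$. Thus $W=R\,L(M_{k-1},X_k)$ satisfies \eqref{eq:square}, with $\E[W\mid M_{k-1}]\le0$ in place of equality. This suffices, because the chords of $F$ have nonnegative slope, and the rest of each proof is unchanged.

For the last assertion, apply the tail bounds to the martingale stopped at the first $k$ with $\norm{M_k}\ge x$.
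\end{proof}

\section{Acknowledgements}

This note was written by an AI system. Theorems~\ref{thm:gauss} and~\ref{thm:ld} and inequality \eqref{eq:JS} are due to Ju\v{s}kevi\v{c}ius and \v{S}ileikis, who proved them in the Euclidean setting. The other borrowed ideas are attributed in Section~2.

\end{document}
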